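\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A sharp oracle inequality for plug-in segmentation and application to the minimax rate for $d$-dimensional images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
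We study supervised segmentation of an image of $N$ pixels whose class proportions vary in space. We construct a plug-in procedure and prove an oracle inequality for its excess risk. The inequality holds for any number of classes. It needs no margin condition, no lower bound on the proportions and no control of likelihood ratios. For piecewise constant proportions with a box-counting boundary it gives the exact minimax rate, which is $N^{-1/d}$ in dimension $d\ge3$ and $\sqrt{\log\log N/N}$ in the plane. Both improve on the rate $(\log N/N)^{1/d}$ stated by Girard. We also show that Girard's general oracle inequality cannot hold as stated.
\end{abstract}

\section{Introduction}

To segment an image is to classify all of its pixels at once. Let $d\ge2$, $m=2^J$ and $\Lambda=\{1,\dots,m\}^d$, so that there are $N=m^d$ pixels. Pixel $i$ carries an observation $X_i$ in a measurable space $\X$ (a spectrum in $\R^p$ for a hyperspectral image) and a hidden label $Y_i\in\{1,\dots,K\}$, where $K\ge2$. Write $\pi_{ik}=\Prob(Y_i=k)$ for the \emph{weights} and $P_{ik}$ for the law of $X_i$ given $Y_i=k$. We use the product model of Kolaczyk, Ju and Gopal \cite{KJG} and Girard \cite{G}.

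\begin{assumption}\label{a:ind}
The pairs $(X_i,Y_i)$, $i\in\Lambda$, are independent.
\end{assumption}

A procedure $\hat g$ is a possibly randomized guess of all the labels from $X$. The best rule $g^*$ chooses at pixel $i$ a class maximizing $\pi_{ik}\,dP_{ik}(X_i)$. The excess risk of $\hat g$ is
\[
\cS(\hat g)=\frac1N\sum_{i\in\Lambda}\big[\Prob(\hat g_i\ne Y_i)-\Prob(g_i^*\ne Y_i)\big].
\]

\paragraph{The two steps of a plug-in rule.}
A \emph{learning step} produces substitutes $\tilde P_{ik}$ for the class laws from a sample independent of the image. We condition on this sample, except in Section \ref{s:learn}. A \emph{segmentation step} then estimates the weights from the unlabelled image and inserts all the estimates into the formula for $g^*$.

\paragraph{Rates of convergence.}
The main theorem of \cite{G} concerns two separated classes with bounded $\chi^2$ divergences and weights bounded away from $0$ and $1$. For a finite family $\cM$ of weight fields and a penalty satisfying Kraft's inequality, it asserts that penalized maximum likelihood gives
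\begin{equation}\label{e:girard}
N\cS(\hat g)\lesssim \inf_{R\in\cM}\{\|\pi-R\|_1+\pen(R)\}+\text{learning error}.
\end{equation}
From this, \cite{G} derives the rate $(\log N/N)^{1/d}$ for piecewise constant weights with a box-counting boundary.

We show in Section \ref{s:res} that no procedure satisfies \eqref{e:girard} under those assumptions alone. Theorem \ref{t:main} is an inequality of the same shape with a geometric penalty, and it assumes only independence and separation of the classes. On the same class of images it gives the faster rate
\begin{equation}\label{e:rate}
\psi_d(N)=\begin{cases}\sqrt{\log\log N/N},&d=2,\\ N^{-1/d},&d\ge3.\end{cases}
\end{equation}
Theorem \ref{t:minimax} shows that this rate is minimax, iterated logarithm included, and that the dependence on the learning error is optimal.

\paragraph{Related work.}
Oracle inequalities for spatial mixtures in Hellinger or Kullback type losses are given in \cite{KJG} and by Cohen and Le Pennec \cite{CL}. Fan and Guan \cite{FG} obtain optimal squared error bounds, in polynomial time, for signals with few jumps on a graph. Without a margin condition, passing from such quadratic bounds to $\cS$ costs a square root, which leaves $N^{-1/(2d)}$ at best for the images above. We therefore estimate the weights directly in $\ell_1$.

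Penalties that add up square roots of cell sizes go back to Scott and Nowak \cite{SN} and Willett and Nowak \cite{WN}. They treat classification and level sets, under a box-counting condition on the decision boundary only, and their rates are optimal up to logarithms. Unbiased estimates of class proportions were used by Hannan and Robbins \cite{HR} and Van Ryzin \cite{VR} to obtain regret $N^{-1/2}$ against a single weight vector. The label shift literature treats one unknown weight vector \cite{MSB} and weights drifting in time \cite{B}. We know of no earlier determination of the rate \eqref{e:rate} for segmentation.

\paragraph{Organization.}
Section \ref{s:main} describes the procedure and states the results. Section \ref{s:learn} adds a learning step and Section \ref{s:conc} concludes. The proofs are in Section \ref{s:proofs}. Throughout, $C_d$ is a constant depending only on $d$, which may change from line to line.

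\section{Algorithm and main result}\label{s:main}

\subsection{Two measures of the complexity of an image}

Let $\D_j$ be the set of dyadic cubes of pixels of side $2^j$, and $\D=\bigcup_{j=0}^J\D_j$. For $Q\in\D$, let $Q^+$ be its parent and $\omega_Q=\sqrt{|Q|}$. A recursive dyadic partition (RDP) of a dyadic cube is a partition of it into dyadic cubes, called cells. For an RDP $\cP$ put $\tau(\cP)=\sum_{L\in\cP}\omega_L$. This quantity increases under refinement.

For a function $R$ on $\Lambda$, let $\cP(R)$ be the RDP formed by the maximal dyadic cubes on which $R$ is constant. Let $\per(R)$ be the number of edges $i\sim j$ of the nearest neighbour graph of $\Lambda$ with $R_i\ne R_j$. Our two measures are
\[
\tau(R)=\tau(\cP(R)),\qquad s(R)=\sqrt N+\per(R).
\]

A \emph{labelling} is a map $b:\D\to\R$, and a \emph{sign labelling} is one with values in $\{-1,0,1\}$. We write $b_i=b_{\{i\}}$ and
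\[
\nabla b_Q=b_Q-b_{Q^+}\quad(\text{with }b_{\Lambda^+}=0),\qquad V(b)=\sum_{Q\in\D}\omega_Q|\nabla b_Q|.
\]
A labelling is \emph{adapted} to an RDP if $\nabla b_Q=0$ whenever $Q$ is strictly contained in a cell.

\subsection{Estimating one weight}\label{s:smooth}

The input is a vector $Z\in[-\sigma,\sigma]^\Lambda$, with $\sigma\ge1$, and an integer $t\ge0$. Put
\[
\lambda=\sigma\sqrt{2dt},\qquad \epsilon=80\sigma2^{-t},\qquad \kappa=3\lambda,\qquad \mu=2^{d+10}\kappa .
\]

\begin{enumerate}
\item[(i)] \emph{Pruning.} For $L\in\D$, let $\bar Z_L$ be the mean of $Z$ on $L$ and
\[
o(L)=\max_{\cQ,b}\Big\{\sum_{i\in L}b_i(Z_i-\bar Z_L)-2\lambda\sum_{Q\subsetneq L}\omega_Q|\nabla b_Q|-\epsilon\tau(\cQ)\Big\}.
\]
Here $\cQ$ runs over the RDPs of $L$ and $b$ over the sign labellings adapted to $\cQ$. Choose an RDP $\hat\cP$ of $\Lambda$ minimizing $F(\cP)=\sum_{L\in\cP}o(L)+2\epsilon\tau(\cP)$. Set $y_i=\bar Z_L$ for $i\in L\in\hat\cP$.

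\item[(ii)] \emph{Total variation on the tree.} Choose a labelling $a$ minimizing
\[
\tfrac12\sum_i(y_i-a_i)^2+\kappa V(a).
\]

\item[(iii)] \emph{Merging across the grid.} Let $G_N=\{0,1/N,\dots,1\}$. Choose probability vectors $(q_{iv})_{v\in G_N}$, one for each pixel, minimizing
\[
\sum_i\sum_vq_{iv}|a_i-v|+\mu\sum_{i\sim j}\sum_v|q_{iv}-q_{jv}|.
\]
The output is $\hat f_i=\sum_vvq_{iv}$.
\end{enumerate}

Step (i) is dyadic CART \cite{D} with a minimum distance criterion in the spirit of \cite{DL}. Each $o(L)$ is found by a recursion over the subcubes $Q$ of $L$ with state $b_Q$, so this step takes $O(N\log N)$ operations. Step (ii) is a convex quadratic program. Step (iii) is the linear relaxation of the Potts model due to Kleinberg and Tardos \cite{KT}.

\subsection{The segmentation rule}\label{s:rule}

Write $|\cdot|_1$ for the total variation norm of a signed measure, that is, the $L_1$ norm of its density.

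\begin{assumption}\label{a:sep}
For a known $\delta\in(0,1]$, we have $|\sum_k\alpha_kP_{ik}|_1\ge\delta\sum_k|\alpha_k|$ for all $i\in\Lambda$ and $\alpha\in\R^K$.
\end{assumption}

For $K=2$ this is equivalent to the condition $|P_{i1}-P_{i2}|_1\ge c$ of \cite{G}, which gives $\delta=c/4$. Indeed, for $x,x'\ge0$ the norm of $xP_{i1}-x'P_{i2}$ is at least $|x-x'|$ and at least $c(x+x')/2-|x-x'|$.

Suppose that the $\tilde P_{ik}$ satisfy the inequality of Assumption \ref{a:sep} at pixel $i$ with constant $\delta/2$. The Hahn--Banach theorem in $L_1(\sum_k\tilde P_{ik})$ then gives functions
\[
\varphi_{ik}:\X\to[-2/\delta,2/\delta],\qquad \int\varphi_{ik}\,d\tilde P_{il}=\1_{k=l}.
\]
At all other pixels put $\varphi_{ik}=0$. For $\alpha\in[0,1]^K$, let $\gamma_i[\alpha]$ be the rule that maps $x$ to the first class maximizing $\alpha_k\,d\tilde P_{ik}(x)$.

A \emph{weight field} is a map $R:\Lambda\to[0,1]^K$, and $\|R\|_1=\sum_{i,k}|R_{ik}|$. The user may supply a finite, possibly empty, family $\cM$ of weight fields with $\sum_{R\in\cM}e^{-\pen(R)}\le1$. We put $\pen(R)=\infty$ for $R\notin\cM$.

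Assign each pixel independently and uniformly to one of three sets $I_1,I_2,I_3$.
\begin{enumerate}
\item For each $k$ and each $t\in\{0,\dots,dJ\}$, apply Section \ref{s:smooth} to $Z_i=3\,\1_{i\in I_1}\varphi_{ik}(X_i)$ with $\sigma=6/\delta$. This gives a weight field $\pi^t$. Put $\pen(t)=t$. For $R\in\cM$ put $\pi^R=R$.
\item Among the indices $c\in\{0,\dots,dJ\}\sqcup\cM$, choose $\hat c$ minimizing
\[
\hat r(c)+\frac{4K}{\delta}\sqrt{2N\pen(c)},\qquad
\hat r(c)=2\sum_{i\in I_2}\sum_k\varphi_{ik}(X_i)\,\tilde P_{ik}\big(\gamma_i[\pi^c_i]\ne k\big).
\]
\item For $i\in I_3$, set $\hat g_i=\gamma_i[\pi_i^{\hat c}](X_i)$.
\end{enumerate}
The pixels of $I_1$ and $I_2$ are labelled by permuting the three sets cyclically. Given the functions $\varphi_{ik}$ and the one-pixel probabilities in $\hat r$, the procedure runs in time polynomial in $N$, $K$ and $|\cM|$.

\subsection{The oracle inequality}\label{s:res}

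Define the learning error and the penalty by
\[
\cL=\sum_{i\in\Lambda}\eta_i,\qquad \eta_i=\max_k|P_{ik}-\tilde P_{ik}|_1,
\]
\[
\Gamma(R)=\min\Big\{\tau(R),\ \ s(R)\sqrt{\log\big(e+\tau(R)/s(R)\big)},\ \ \sqrt{N(1+\pen(R))}\Big\}.
\]

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:ind} and \ref{a:sep}, for all weights and all substitutes $\tilde P_{ik}$, the procedure of Section \ref{s:rule} satisfies
\[
N\cS(\hat g)\le\inf_R\Big\{39\,\|\pi-R\|_1+\frac{C_dK}{\delta}\big(\Gamma(R)+\cL\big)\Big\},
\]
where the infimum is over all weight fields.
\end{theorem}

Some comments are in order.
\begin{itemize}
\item Weights equal to $0$ or $1$ are allowed, a case left for further work in \cite{G}. In particular the theorem covers deterministic label images.
\item The laws need not be mutually absolutely continuous, and $\cL$ is always finite. The learning term of \cite{G} involves $\chi^2$ divergences and is in general not comparable with $\cL$.
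\item The middle term of $\Gamma$ produces the planar rate. In the plane, $\tau$ pays for a boundary again at each dyadic scale. The middle term pays for it once, times a factor that grows very slowly with the number of scales.
\end{itemize}

Our lower bounds use the following \emph{three-point model}. On $\{-1,0,1\}$ let
\[
P_{i1}=(\tfrac38,\tfrac12,\tfrac18),\qquad P_{i2}=(\tfrac18,\tfrac12,\tfrac38),\qquad \pi_{i2}=1-\pi_{i1}=w_i .
\]
Any further classes are point masses at other distinct points and have weight zero. We take $\tilde P=P$. Assumption \ref{a:sep} holds with $\delta=1/8$.

\begin{proposition}\label{p:low}
Let $A_1,\dots,A_q$ be disjoint nonempty sets of pixels. In the three-point model, consider the $2^q$ images with $w=\frac12\pm\frac14|A_j|^{-1/2}$ on $A_j$ and $w=\frac12$ elsewhere. Every procedure satisfies $N\cS(\hat g)\ge\frac1{84}\sum_j\sqrt{|A_j|}$ on at least one of them.
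\end{proposition}

So the term $\tau$ is of optimal order for \emph{every} RDP, even among procedures that are told the partition. The third term of $\Gamma$ cannot be improved for general families either. To see this, split $\Lambda$ into $q$ equal sets, let $\cM$ consist of the $2^q$ images, and take $\pen=q\log2$.

Proposition \ref{p:low} also refutes \eqref{e:girard}, understood with a constant that depends only on the constants in its assumptions. Take $K=2$, $q=1$ and $A_1=\Lambda$. Let $\cM$ consist of the two images, each with penalty $N^{1/4}$. All the hypotheses of \cite[Theorem 1]{G} hold and the learning error vanishes. The right side of \eqref{e:girard} is $N^{1/4}$, while the left side is at least $\sqrt N/84$ on one of the two images. The gap is in Step 1 of the proof of \cite[Theorem 3]{G}. There a deviation bound for a fixed set of pixels is applied to the random set on which $\hat g$ and $g^*$ disagree.

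\subsection{The minimax rate for $d$-dimensional images}

Identify the pixels with the unit cubes of $[0,m]^d$. In these units, the regularity class of \cite{G} reads as follows.

\begin{definition}
The weights belong to $CM_d(\beta)$ if they are the values at the pixel centres of a function on $[0,m]^d$ that is locally constant outside a closed set $\mathcal B$ with the following property. For every $r=m2^{-j}$, $j\ge0$, the set $\mathcal B$ can be covered by at most $\beta(m/r)^{d-1}$ closed dyadic cubes of side $r$.
\end{definition}

Let $\mathcal C(\beta,\delta,\eta)$ be the set of triples $(\pi,P,\tilde P)$ on $\X=\R^p$ such that $\pi\in CM_d(\beta)$, Assumption \ref{a:sep} holds and $\max_i\eta_i\le\eta$.

\begin{theorem}\label{t:minimax}
Let $d\ge2$, $\beta\ge1$ and $0<\delta\le1/8$. Under Assumption \ref{a:ind}, for all large $N$ and all $\eta\in[0,1]$,
\[
\inf_{\hat g}\ \sup_{\mathcal C(\beta,\delta,\eta)}\cS(\hat g)\asymp\psi_d(N)+\eta .
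\]
The infimum is over all procedures that use $X$ and $\tilde P$, and the constants depend only on $d,K,\beta,\delta$. The procedure of Section \ref{s:rule} attains this rate without knowing $\beta$ or $\eta$.
\end{theorem}

The lower bound $\psi_d(N)$ is proved in the three-point model with $w_i\in[\frac14,\frac34]$. It therefore also holds under the stronger assumptions of \cite{G}.

\section{Adding the learning step}\label{s:learn}

Any $L_1$ risk bound for estimating the class laws can be inserted into Theorem \ref{t:main}. As an example, take the sparse Gaussian setting of \cite{G}. Let $P_{ik}=\mathcal N(\Sigma^{1/2}\theta_k,\Sigma)$ on $\R^p$, $p\ge2$, where $\Sigma$ is known, diagonal and invertible, and each $\theta_k$ has at most $p_0\ge1$ nonzero entries. Given $n$ labelled spectra per class, let $\hat\theta_k$ be the standardized empirical mean, soft thresholded at $\sqrt{2\log p/n}$. Put $\tilde P_{ik}=\mathcal N(\Sigma^{1/2}\hat\theta_k,\Sigma)$.

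\begin{corollary}\label{c:gauss}
Under Assumptions \ref{a:ind} and \ref{a:sep}, if $\pi\in CM_d(\beta)$ with $\beta\ge1$ and $N\ge16$, then
\[
\E\,\cS(\hat g)\le\frac{C_dK}{\delta}\Big(\beta\,\psi_d(N)+\sqrt{\frac{Kp_0\log p}{n}}\Big).
\]
\end{corollary}

For planar images and bounded $p_0$, this improves both terms of the bound $\sqrt{\log N/N}+\log p/\sqrt n$ stated in \cite[Theorem 2]{G}, and it allows any number of classes.

\section{Conclusion}\label{s:conc}

Separation of the classes is enough for a plug-in rule to reach the minimax excess risk on piecewise constant images, and in the plane this risk contains a factor $\sqrt{\log\log N}$. Our rule is not the mixlet estimator of \cite{KJG,G}, for which we prove no upper bound. Our lower bounds are worst case over the class laws. For particular laws, such as Gaussian ones, a margin condition may allow faster rates, and we do not claim that Corollary \ref{c:gauss} is optimal.

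\section{Proofs of the theoretical results}\label{s:proofs}

\subsection{An $\ell_1$ oracle inequality for one weight}

\begin{theorem}\label{t:scalar}
Let the $Z_i\in[-\sigma,\sigma]$ be independent with means $f_i$. For every integer $t\ge0$ and every $u\in[0,1]^\Lambda$, the output of Section \ref{s:smooth} satisfies
\[
\E\|\hat f-u\|_1\le12\|f-u\|_1+C_d\,\sigma\big(\sqrt t\,s(u)+2^{-t}\tau(u)+\sqrt N\big).
\]
\end{theorem}

The proof follows the three steps of the algorithm. After step (i), the error is small when tested against sign labellings of small variation. After step (ii), it is small in $\ell_1$ on three quarters of every region where $u$ is constant. Step (iii) acts as a median on each region and repairs the remaining quarter.

For $z\in\R^\Lambda$ write $z(Q)=\sum_{i\in Q}z_i$. Since $b_i=\sum_{Q\ni i}\nabla b_Q$, every labelling satisfies
\begin{equation}\label{e:parts}
\langle b,z\rangle:=\sum_ib_iz_i=\sum_{Q\in\D}\nabla b_Q\,z(Q).
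\end{equation}
For an RDP $\cP$ of $\Lambda$, let $T(\cP)$ be the tree of dyadic cubes that contain a cell of $\cP$. The value of $\omega$ at a cube is at most half the sum of its values at the children. Hence
\begin{equation}\label{e:tree}
\sum_{Q\in T(\cP)}\omega_Q\le2\tau(\cP).
\end{equation}
Put $\xi=Z-f$ and
\[
x_Q=(|\xi(Q)|-\lambda\omega_Q)_+,\qquad
\Xi=\max_{\cP}\Big(2\sum_{Q\in T(\cP)}x_Q-\epsilon\tau(\cP)\Big)_+ .
\]

\begin{lemma}\label{l:noise}
$\E\,\Xi\le22\sigma\sqrt N$.
\end{lemma}

\begin{proof}
Let $U_Q=x_Q/(\sigma\omega_Q)$. Hoeffding's inequality gives $\Prob(U_Q>z)\le2e^{-dt-z^2/2}$ for $z\ge0$. Therefore
\[
\E e^{U_Q}\le1+2e^{-dt}\int_0^\infty e^{z-z^2/2}dz\le1+9e^{-dt},\qquad \E U_Q\le9e^{-dt}.
\]
For $t\le k\le J$ and $B\in\D_k$, let $W_B$ be the sum of $U_Q$ over the $2^{dt}$ cubes $Q\in\D_{k-t}$ inside $B$. For fixed $k$ these variables are independent, and $\E e^{W_B}\le e^9$.

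Let $T_k=T_k(\cP)$ be the set of cubes of $T(\cP)$ of side at least $2^k$. It is a rooted tree in which every node has $0$ or $2^d$ children. Such trees have a prefix code with one bit per node, so the sum of $2^{-|T_k|}$ over all possible $T_k$ is at most $1$. Define
\[
\Xi_k=\max_{T_k}\Big(\sum_{B\in T_k\cap\D_k}W_B-10|T_k|\Big)_+ .
\]
Markov's inequality and a union bound give $\Prob(\Xi_k>z)\le\sum_{T_k}e^{-|T_k|-z}\le e^{-z}$, so $\E\,\Xi_k\le1$.

Every cube of $T(\cP)\cap\D_{k-t}$ lies in a cube of $T_k\cap\D_k$. Let $\D'$ be the set of dyadic cubes of side greater than $2^{J-t}$; it has fewer than $2^{dt}$ elements. Then
\[
\sum_{Q\in T(\cP)}x_Q\le\sigma\sum_{k=t}^J2^{(k-t)d/2}\big(10|T_k|+\Xi_k\big)+\sum_{Q\in\D'}x_Q .
\]
Summing a geometric series for each cube and using \eqref{e:tree},
\[
\sum_{k=t}^J2^{(k-t)d/2}|T_k|\le2^{1-t}\sum_{B\in T(\cP)}\omega_B\le4\cdot2^{-t}\tau(\cP).
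\]
Since $\epsilon=80\sigma2^{-t}$, we get $\Xi\le2\sigma\sum_k2^{(k-t)d/2}\Xi_k+2\sum_{\D'}x_Q$. The two terms have expectations at most $4\sigma\sqrt N$ and $18\sigma\sqrt N$.
\end{proof}

The next three lemmas are deterministic. Fix $u$ and put
\[
D=3\|f-u\|_1+4\epsilon\tau(u)+2\Xi .
\]

\begin{lemma}\label{l:prune}
Every sign labelling $b$ satisfies $|\langle b,y-u\rangle|\le\kappa V(b)+D$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the criterion at $\cP(u)$.}
Let $L\in\cP(u)$, let $(\cQ_L,b)$ attain $o(L)$, and put $V_L=\sum_{Q\subsetneq L}\omega_Q|\nabla b_Q|$. Together the $\cQ_L$ form an RDP $\cQ$ of $\Lambda$. In $Z=u+(f-u)+\xi$, the first term contributes nothing to $\sum_{i\in L}b_i(Z_i-\bar Z_L)$, and the second contributes at most $2\sum_{i\in L}|f_i-u_i|$. The third contributes
\[
\sum_{i\in L}(b_i-b_L)(\xi_i-\bar\xi_L)=\sum_{Q\subsetneq L}\nabla b_Q\,\xi(Q)-\bar\xi_L\sum_{i\in L}(b_i-b_L).
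\]
The first sum on the right is at most $\lambda V_L+2\sum_{Q\in T(\cQ),\,Q\subsetneq L}x_Q$. For the second term, note that
\[
|\bar\xi_L|\le\frac{\lambda}{\omega_L}+\frac{x_L}{|L|},\qquad
\sum_{i\in L}|b_i-b_L|\le\min\{\omega_LV_L,\ 2|L|\},
\]
where we used $|Q|\le\omega_L\omega_Q$ for $Q\subset L$. So the second term is at most $\lambda V_L+2x_L$ in absolute value. Summing over $L$ gives $\sum_Lo(L)\le2\|f-u\|_1+\Xi$, and hence
\begin{equation}\label{e:F}
F(\hat\cP)\le F(\cP(u))\le2\|f-u\|_1+\Xi+2\epsilon\tau(u).
\end{equation}

\textbf{Step 2: adapted labellings.}
Now let $\cQ$ be the common refinement of $\hat\cP$ and $\cP(u)$. Each of its cells belongs to one of these two partitions, so $\tau(\cQ)\le\tau(\hat\cP)+\tau(u)$. Let $b$ be a sign labelling adapted to $\cQ$. The definition of $o$, and \eqref{e:parts} with the definition of $\Xi$, give respectively
\begin{align*}
\langle b,Z-y\rangle&\le\sum_{L\in\hat\cP}o(L)+2\lambda V(b)+\epsilon\tau(\cQ),\\
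|\langle b,\xi\rangle|&\le\lambda V(b)+\epsilon\tau(\cQ)+\Xi .
\end{align*}
Since $u-y=(Z-y)-\xi-(f-u)$, inequality \eqref{e:F} yields
\[
\langle b,u-y\rangle\le\kappa V(b)+F(\hat\cP)+2\epsilon\tau(u)+\Xi+\|f-u\|_1\le\kappa V(b)+D .
\]

\textbf{Step 3: arbitrary labellings.}
Given any sign labelling $b$, draw a uniform pixel $i_L$ in each $L\in\cQ$. Put $b'_Q=b_{i_L}$ for $Q\subseteq L$, and $b'_Q=b_Q$ on the remaining cubes. Then $b'$ is adapted to $\cQ$. As $u-y$ is constant on each cell, $\langle b',u-y\rangle$ has mean $\langle b,u-y\rangle$. Moreover $\nabla b'_L=\sum_{Q:\,i_L\in Q\subseteq L}\nabla b_Q$, so the mean of $\omega_L|\nabla b'_L|$ is at most
\[
\sum_{Q\subseteq L}\omega_L\frac{|Q|}{|L|}|\nabla b_Q|\le\sum_{Q\subseteq L}\omega_Q|\nabla b_Q| .
\]
Thus $V(b')$ has mean at most $V(b)$. Apply Step 2 to $b'$ and average. The same argument applies to $-b$.
\end{proof}

The next lemma is a Calder\'on--Zygmund decomposition combined with an isoperimetric inequality. It is related to the dyadic estimates for functions of bounded variation in \cite{CDPX}. For $A\subset\Lambda$ write $\per(A)=\per(\1_A)$.

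\begin{lemma}\label{l:cz}
For every nonempty $A\subset\Lambda$ there is a labelling $\chi^A:\D\to\{0,1\}$ such that
\begin{enumerate}
\item[(a)] $\chi^A_Q=1$ implies $|Q\cap A|>|Q|/2$;
\item[(b)] $\chi^A_i=1$ for at least three quarters of the pixels of $A$;
\item[(c)] $V(\chi^A)\le2^{d+6}\per(A)+2|A|/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a cube $Q$ of side $\ell_Q$, let $\per_Q$ be the number of edges inside $Q$ that join $A$ to its complement. Connect each ordered pair of pixels of $Q$ by the path that adjusts the coordinates one after the other. An edge lies on at most $\ell_Q^{d+1}$ of these paths, so $|Q\cap A|\,|Q\setminus A|\le\ell_Q^{d+1}\per_Q$. Put $\vartheta=2^{-d-1}$ and call $Q$ \emph{bad} if $|Q\setminus A|>\vartheta|Q|$. Then
\begin{equation}\label{e:iso}
|Q\cap A|\le\vartheta^{-1}\ell_Q\per_Q\qquad\text{for every bad }Q.
\end{equation}

If $\per(A)>\vartheta|A|/4$, let $\chi^A$ equal $1$ exactly on the single pixels of $A$. Then $V(\chi^A)=|A|$ and (a)--(c) hold.

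Otherwise let $\ell$ be the largest power of two in $[1,m]$ with $\ell\per(A)\le\vartheta|A|/4$. Let $\mathcal Z$ be the family of maximal cubes among the bad cubes of side at most $\ell$. These cubes are disjoint. Put $\chi^A_Q=1$ exactly when $\ell_Q\le\ell$ and $Q$ lies in no cube of $\mathcal Z$. Such a cube is not bad, which gives (a). By \eqref{e:iso}, the cubes of $\mathcal Z$ contain at most $\vartheta^{-1}\ell\per(A)\le|A|/4$ pixels of $A$, which gives (b).

For (c), observe that $\nabla\chi^A$ is nonzero on two kinds of cubes only.
\begin{itemize}
\item Cubes of side $\ell$ that are not bad. There are at most $2|A|\ell^{-d}$ of them, so they contribute at most $2|A|\ell^{-d/2}$. If $\ell=m$, this is $2|A|/\sqrt N$. If $\ell<m$, it is at most $2|A|/\ell\le16\vartheta^{-1}\per(A)$, by maximality of $\ell$.
\item Cubes $Q\in\mathcal Z$ of side less than $\ell$. The parent of $Q$ is not bad, so $|Q\setminus A|\le|Q|/2$. Then \eqref{e:iso} gives $\omega_Q\le\ell_Q^{d-1}\le2\vartheta^{-1}\per_Q$. These cubes contribute at most $2\vartheta^{-1}\per(A)$.
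\end{itemize}
Finally, $18\vartheta^{-1}\le2^{d+6}$.
\end{proof}

From now on, norms involving $a$ refer to its values at the pixels.

\begin{lemma}\label{l:median}
For every $h\in\R^\Lambda$,
\[
\tfrac12\|h-u\|_1\le\|a-h\|_1-\|a-u\|_1+\mu\big(\per(h)+\per(u)\big)+2D+16\kappa\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the partition of $\Lambda$ into the level sets of $i\mapsto(u_i,h_i)$. Write $u_A$ for the value of $u$ on $A\in\mathcal A$. By Lemma \ref{l:cz}(c),
\begin{equation}\label{e:W}
W:=\sum_{A\in\mathcal A}V(\chi^A)\le2^{d+7}\big(\per(h)+\per(u)\big)+2\sqrt N .
\end{equation}
By Lemma \ref{l:cz}(a), each cube has $\chi^A_Q=1$ for at most one $A$. Hence
\[
b_Q=\sum_{A\in\mathcal A}\chi^A_Q\,\sign(a_Q-u_A)
\]
is a sign labelling. Let $\Lambda^\circ$ be the set of pixels with $\chi^A_i=1$ for some $A$. By (a), that set $A$ contains $i$. Therefore $\langle b,a-u\rangle=\sum_{i\in\Lambda^\circ}|a_i-u_i|$.

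Put $\zeta_i=y_i-a_i$. The increments $\nabla a_Q$ are free coordinates in step (ii), so the optimality conditions read
\[
|\zeta(Q)|\le\kappa\omega_Q,\qquad \zeta(Q)=\kappa\omega_Q\sign(\nabla a_Q)\ \text{ if }\nabla a_Q\ne0 .
\]
Suppose that $\nabla\chi^A_Q=0$ for every $A$. Since $\sign$ is nondecreasing, $\nabla b_Q$ is then either zero or of the same sign as $\nabla a_Q$. Thus $\nabla b_Q\,\zeta(Q)=\kappa\omega_Q|\nabla b_Q|$. On any other cube, $|\nabla b_Q|\le2$ gives
\[
\nabla b_Q\,\zeta(Q)\ge\kappa\omega_Q|\nabla b_Q|-4\kappa\omega_Q ,
\]
and the sum of $\omega_Q$ over these other cubes is at most $W$. By \eqref{e:parts}, $\langle b,\zeta\rangle\ge\kappa V(b)-4\kappa W$. Together with Lemma \ref{l:prune}, this gives
\begin{equation}\label{e:inner}
\sum_{i\in\Lambda^\circ}|a_i-u_i|=\langle b,y-u\rangle-\langle b,\zeta\rangle\le D+4\kappa W .
\end{equation}

We bound $|a_i-h_i|-|a_i-u_i|$ from below by $|h_i-u_i|-2|a_i-u_i|$ on $\Lambda^\circ$, and by $-|h_i-u_i|$ elsewhere. The function $|h-u|$ is constant on each $A$, and $\Lambda^\circ$ contains at least three quarters of $A$. So \eqref{e:inner} yields
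\[
\|a-h\|_1-\|a-u\|_1\ge\tfrac12\|h-u\|_1-2D-8\kappa W .
\]
The lemma follows from \eqref{e:W} and the definition of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:scalar}]
Rounding $u$ to $G_N$ moves it by at most $1$ in $\ell_1$ and increases neither $s(u)$ nor $\tau(u)$. We may therefore assume that $u$ takes its values in $G_N$.

Fix the data and round $q$ with exponential clocks, as in \cite{BNS}. That is, let $(E_v)_{v\in G_N}$ be independent standard exponential variables, and let $h_i$ be the value $v$ minimizing $E_v/q_{iv}$. Then $h_i=v$ with probability $q_{iv}$, so $h$ has mean $\hat f$.

For an edge $i\sim j$, let $\underline q_v$ and $\bar q_v$ be the smaller and the larger of $q_{iv}$ and $q_{jv}$. We have $h_i=h_j=v$ whenever $E_v/\underline q_v<E_{v'}/\bar q_{v'}$ for all $v'\ne v$. This event has probability at least $\underline q_v/\sum_{v'}\bar q_{v'}$. Since $\sum_v\bar q_v\ge1$, it follows that $h_i\ne h_j$ with probability at most $\sum_v|q_{iv}-q_{jv}|$.

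Hence the mean of $\|a-h\|_1+\mu\per(h)$ is at most the optimal value in step (iii). Taking point masses at the $u_i$ shows that this value is at most $\|a-u\|_1+2\mu\per(u)$. Averaging Lemma \ref{l:median} over $h$ and using Jensen's inequality, we obtain
\[
\|\hat f-u\|_1\le6\mu\per(u)+4D+32\kappa\sqrt N .
\]
Now take expectations over the data and apply Lemma \ref{l:noise}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\textbf{Step 1: one pixel.}
Let $f_{ik}=\E\varphi_{ik}(X_i)$. We claim that
\begin{equation}\label{e:bias}
|f_{ik}-\pi_{ik}|\le2\eta_i/\delta .
\end{equation}
If $\varphi_{ik}$ comes from the Hahn--Banach theorem, this follows from the identity $f_{ik}-\pi_{ik}=\sum_l\pi_{il}\int\varphi_{ik}\,d(P_{il}-\tilde P_{il})$. Otherwise Assumption \ref{a:sep} forces $\eta_i>\delta/2$, and \eqref{e:bias} holds because $f_{ik}=0$.

For fixed $\alpha\in[0,1]^K$, let $r_i(\alpha)=\sum_k\pi_{ik}P_{ik}(\gamma_i[\alpha]\ne k)$ and $\rho_i(\alpha)=r_i(\alpha)-\Prob(g^*_i\ne Y_i)\ge0$. The functions $\phi_k=\1_{\gamma_i[\alpha]\ne k}-\1_{g_i^*\ne k}$ take values in $[-1,1]$, and $\rho_i(\alpha)=\sum_k\pi_{ik}\int\phi_k\,dP_{ik}$. The definition of $\gamma_i[\alpha]$ gives $\sum_k\alpha_k\int\phi_k\,d\tilde P_{ik}\le0$. Subtracting,
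\begin{equation}\label{e:plug}
\rho_i(\alpha)\le\sum_k|\alpha_k-\pi_{ik}|+\eta_i .
\end{equation}

\textbf{Step 2: selection.}
Condition on $I_1$ and $(X_i)_{i\in I_1}$, which fixes all the candidates. Then $\hat r(c)$ is a sum of independent terms indexed by $i\notin I_1$, each bounded by $4K/\delta$ in absolute value. Its conditional mean is
\[
\bar r(c)=\sum_{i\notin I_1}\sum_kf_{ik}\tilde P_{ik}(\gamma_i[\pi_i^c]\ne k).
\]
By \eqref{e:bias}, this differs from $\sum_{i\notin I_1}r_i(\pi^c_i)$ by at most $3K\cL/\delta$. Put $B=4K\sqrt{2N}/\delta$ and
\[
\Theta=\max_c\big(|\hat r(c)-\bar r(c)|-B\sqrt{\pen(c)}\big)_+ .
\]
Since $\sum_ce^{-\pen(c)}\le3$, Hoeffding's inequality gives $\Prob(\Theta>Bz)\le6e^{-z^2}$, so $\E\,\Theta\le6B$. By the definition of $\hat c$, for every $c$,
\begin{equation}\label{e:select}
\sum_{i\notin I_1}\rho_i(\pi_i^{\hat c})\le\sum_{i\notin I_1}\rho_i(\pi_i^c)+2B\sqrt{\pen(c)}+2\Theta+6K\cL/\delta .
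\end{equation}

Given the three sets, $\pi^{\hat c}$ is independent of $(X_i,Y_i)_{i\in I_3}$. By symmetry between the three rounds, $N\cS(\hat g)=3\,\E\sum_{i\in I_3}\rho_i(\pi_i^{\hat c})$. As $\rho_i\ge0$, inequalities \eqref{e:plug} and \eqref{e:select} show that for every fixed index $c$,
\begin{equation}\label{e:any}
N\cS(\hat g)\le3\,\E\|\pi^c-\pi\|_1+\frac{C_dK}{\delta}\Big(\sqrt{N(1+\pen(c))}+\cL\Big).
\end{equation}

\textbf{Step 3: choice of the index.}
Taking $c=R\in\cM$ gives the third term of $\Gamma$. Now let $R$ be any weight field. The inputs $3\,\1_{i\in I_1}\varphi_{ik}(X_i)$ are independent over $i$, are bounded by $6/\delta$ and have means $f_{ik}$. The values of $s$ and $\tau$ at a coordinate of $R$ are at most $s(R)$ and $\tau(R)$. Theorem \ref{t:scalar} and \eqref{e:bias} therefore give
\[
\E\|\pi^t-\pi\|_1\le13\|\pi-R\|_1+\frac{C_dK}{\delta}\Big(\sqrt t\,s(R)+2^{-t}\tau(R)+\sqrt N+\cL\Big).
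\]
Insert this in \eqref{e:any}, and recall that $s(R)\ge\sqrt N$ and $\sqrt N\le\tau(R)\le N$. The choice $t=0$ gives the first term of $\Gamma$. The choice $t=\max\{0,\lceil\log_2(\tau(R)/s(R))\rceil\}\le dJ$ gives the second. \qed

\subsection{Proof of Proposition \ref{p:low}}

Fix a procedure. In the three-point model, let $e_i(w)$ be the probability that $X_i=0$ and that $\hat g_i$ is not a class of largest weight at $i$. Given $X$, on the event $X_i=0$, the label $Y_i$ has law $\pi_i$. Hence
\begin{equation}\label{e:loss}
N\cS(\hat g)\ge\sum_i|2w_i-1|\,e_i(w).
\end{equation}
The law of $X_i$ is $(\frac38-\frac{w_i}4,\frac12,\frac18+\frac{w_i}4)$. The $\chi^2$ divergence between two such laws is at most $(w_i-w'_i)^2$. By independence and the Cauchy--Schwarz inequality, every event $\mathcal E$ satisfies $\Prob_w(\mathcal E)^2\le e^{\|w-w'\|_2^2}\,\Prob_{w'}(\mathcal E)$.

Suppose that $w_i>\frac12>w_i'$ and take $\mathcal E=\{X_i=0,\ \hat g_i=2\}$. Then $e_i(w)=\frac12-\Prob_w(\mathcal E)$ and $e_i(w')\ge\Prob_{w'}(\mathcal E)$. Consequently
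\begin{equation}\label{e:alt}
e_i(w)\ge\tfrac14\qquad\text{or}\qquad e_i(w')\ge\tfrac1{16}e^{-\|w-w'\|_2^2}.
\end{equation}

Two images of the proposition that differ only in the sign on $A_j$ have $\|w-w'\|_2^2=1/4$. So for $i\in A_j$, the average of $e_i$ over all sign patterns is at least $e^{-1/4}/32\ge1/42$. Since $|2w_i-1|=\frac12|A_j|^{-1/2}$ on $A_j$, averaging \eqref{e:loss} proves the claim. \qed

\subsection{Proof of Theorem \ref{t:minimax}}

\textbf{Upper bound.}
Let $\pi\in CM_d(\beta)$. At most $3^d\beta(m/r)^{d-1}$ closed dyadic cubes of side $r$ meet $\mathcal B$. If two adjacent pixels have different weights, one of them meets $\mathcal B$. The parent of any cell of $\cP(\pi)$ other than $\Lambda$ also meets $\mathcal B$. Hence
\[
s(\pi)\le C_d\beta m^{d-1},\qquad \tau(\pi)\le C_d\beta m^{d-1}\sum_{j=0}^J2^{j(1-d/2)} .
\]
For $d\ge3$ the sum is bounded, and we use the first term of $\Gamma$. For $d=2$ the sum equals $J+1$, and we use the second term, which increases with both $s$ and $\tau$. In both cases, for $N\ge16$,
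\begin{equation}\label{e:Gamma}
\Gamma(\pi)\le C_d\beta N\psi_d(N).
\end{equation}
Apply Theorem \ref{t:main} with $R=\pi$ and $\cL\le N\eta$.

\medskip
For the lower bound it suffices to treat the two terms separately, and to take $\beta=1$.

\medskip
\textbf{Lower bound of order $\eta$.}
Let $\tilde P$ consist of the laws of the three-point model. For $z=\pm\eta/2$, take $w\equiv\frac12+z$ and
\[
P_{ik}=\tilde P_{ik}-z(\tilde P_{i2}-\tilde P_{i1}),\qquad k=1,2,
\]
leaving the other classes unchanged. These are probability laws within $\eta/4$ of $\tilde P_{ik}$. The difference $P_{i2}-P_{i1}$ is unchanged, so Assumption \ref{a:sep} holds with $\delta=1/8$. Both laws still give mass $1/2$ to $0$, so \eqref{e:loss} remains valid. The law of $X$ does not depend on the sign of $z$, so the two values of $e_i$ add up to at least $1/2$ when $\eta>0$. Thus $\cS(\hat g)\ge\eta/4$ for one of the signs.

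\medskip
\textbf{Lower bound for $d\ge3$.}
Apply Proposition \ref{p:low} to the single pixels of $\{1,\dots,m/4\}^{d-1}\times\{1\}$, and let $\mathcal B$ be the union of their boundaries. For $r\ge1$ it is covered by $\max\{1,(m/(4r))^{d-1}\}$ cubes of side $r$. For $r<1$ it is covered by $2d\,(m/(4r))^{d-1}$ such cubes. Since $2d\le4^{d-1}$, all these images lie in $CM_d(1)$. On one of them $\cS(\hat g)\ge4^{1-d}/(84m)$.

\medskip
\textbf{Lower bound for $d=2$.}
We share the allowed boundary length among about $\log N$ scales. Each scale then uses so little of it that its features can be scattered, and their positions hidden.

Let $m$ be large, and let $\mathcal J$ be the set of powers of $4$ in $[m^{1/4},m^{1/2}]$. Let $M$ be the power of two with $J\le M<2J$, so that $J/8-1\le|\mathcal J|\le M$. Let $\nu$ be the largest power of $4$ not exceeding $m/(16M)$; then $\nu\ge m^{1/2}$. For $\ell\in\mathcal J$ put $H_\ell=M\sqrt{\nu\ell}$, and let $H=\max_\ell H_\ell\le Mm^{3/4}$.

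Inside one dyadic square of side $MH\le m$, choose disjoint dyadic squares of sides $H_\ell$, $\ell\in\mathcal J$, called \emph{zones}. Cut zone $\ell$ into $\nu/\ell$ \emph{blocks} of side $M\ell$, and cut each block into $M^2$ squares of side $\ell$. Mark one square in each block. Put
\[
\Delta_\ell=\ell^{-1}\sqrt{(\log M)/8}\le\tfrac14 .
\]
Set $w=\frac12+\Delta_\ell$ on the marked squares of zone $\ell$, $w=\frac12-\Delta_\ell$ on the rest of that zone, and $w=\frac12$ outside the zones.

\emph{These images lie in $CM_2(1)$.} Let $\mathcal B$ be the union of the boundaries of the zones and of the marked squares. Define the cost of a covering at scale $r$ as $r$ times its number of squares. We need a covering of cost at most $m$. For $r\ge MH$ one square suffices. For $r<MH$, the boundaries of the zones cost at most $M(4H+r)\le5M^2H$. The boundaries of the marked squares of zone $\ell$ cost at most
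\[
\begin{cases}
4\nu&\text{if }r\le\ell,\\
\nu r/\ell&\text{if }\ell<r\le M\ell,\\
r+\nu M^2\ell/r&\text{if }r>M\ell .
\end{cases}
\]
In the second case we use one square per mark, and in the third we cover the whole zone. Sum over $\ell$. The terms $\nu r/\ell$ and the terms $\nu M^2\ell/r$ form two geometric series, each with largest term at most $\nu M$. The total cost is therefore at most $8\nu M+6M^2H\le m/2+o(m)$, which is at most $m$ for large $m$.

\emph{The average risk.} Choose the marks independently and uniformly. Fix a pixel $i$ in a block of zone $\ell$, and fix the marks of all the other blocks. Let $w$ be the image in which the square containing $i$ is marked. Each of the other $M^2-1$ images $w'$ satisfies $w'_i<\frac12$ and $\|w-w'\|_2^2=8\ell^2\Delta_\ell^2=\log M$. By \eqref{e:alt}, either $e_i(w)\ge1/4$, or $e_i(w')\ge1/(16M)$ for all these $w'$. For $M\ge5$, the average of $e_i$ is at least $1/(4M^2)$ in both cases. Zone $\ell$ has $M^2\nu\ell$ pixels. By \eqref{e:loss}, the average of $N\cS(\hat g)$ is thus at least
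\[
\sum_{\ell\in\mathcal J}\frac{2\Delta_\ell\,M^2\nu\ell}{4M^2}
=\frac{|\mathcal J|\,\nu}{2}\sqrt{\frac{\log M}{8}}
\gtrsim m\sqrt{\log J},
\]
because $\nu>m/(64M)$. This is of order $N\psi_2(N)$. \qed

\subsection{Proof of Corollary \ref{c:gauss}}

Theorem 1 of Donoho and Johnstone \cite{DJ} states that soft thresholding a $\mathcal N(\theta,I_p/n)$ vector at $\sqrt{2\log p/n}$ gives
\[
\E\|\hat\theta-\theta\|_2^2\le(2\log p+1)\Big(\frac1n+\sum_{j=1}^p\min\Big\{\theta[j]^2,\frac1n\Big\}\Big).
\]
For each $\theta_k$ the right side is at most $(2\log p+1)(p_0+1)/n$. Pinsker's inequality gives $|P_{ik}-\tilde P_{ik}|_1\le\|\hat\theta_k-\theta_k\|_2$. Hence
\[
\frac{\E\cL}{N}\le\sqrt{\frac{K(2\log p+1)(p_0+1)}{n}} .
\]
The result follows from Theorem \ref{t:main} and \eqref{e:Gamma}. \qed

\end{document}
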